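# Outlier–bulk crossover in large data with power-law latent features

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the power-law latent feature model, the leading covariance eigenvalues form a hierarchy of outliers that merges into a continuous spectrum. Fleig predicted a Gaussian law for the outliers and left the merging region open. We determine the limiting law in both regions. The Gaussian law holds as long as one explicit parameter tends to zero, which without noise means ranks $m=o(\sqrt N)$. When the parameter has a positive limit, the ranked eigenvalues and the principal components converge to the eigenvalues and eigenvectors of an infinite Gaussian matrix with the integers added on its diagonal. The latent factors need only four moments, and the results extend almost to the critical window of the noise threshold.

## I. Introduction

Fleig [1] models $T$ samples of $N$ features as mixtures of $\ell$ latent channels with variances $m^{-\alpha}$, plus isotropic noise. For Gaussian factors, and at a physical level of rigour, he derives the position and fluctuation law of each isolated top eigenvalue. His simulations depart from that law at the lowest isolated ranks. He poses the description of this crossover, where many channels of comparable weight interact, as an open problem.

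Existing outlier theory stops short of this region. Finitely many spikes are treated in [2–5], and in [6] close to the noise threshold. Cai, Han and Pan [7] allow $o(T^{1/6})$ divergent spikes. Diaconu [8] allows almost linearly many, but the spike under study must differ from its neighbours by a fixed factor, which a power law permits only at bounded rank. The perturbation bounds of Jirak and Wahl [9] apply to polynomially decaying spectra up to rank $\sqrt T$ divided by logarithms, where the eigenvalues are still separated.

In this work we prove the law of [1] for growing ranks, show that its range is sharp, and find the law that replaces it. For Gaussian factors the new law is that of real Dyson Brownian motion started from the integers. The complex version of this process was constructed by Johansson [10] and also arises for long matrix products [11]; see [12] for recent work on infinite Dyson dynamics. For other factors the limit retains a dependence on the kurtosis.

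Section II fixes the notation and Sec. III states the theorem. Section IV represents the eigenvalue count by a block matrix. Sections V and VI eliminate all channels outside a finite window, and Sec. VII completes the proof. Section VIII lists what remains open. Auxiliary estimates are in the appendices.

## II. Model and conventions

The data and their normalised Gram matrix are
$$
\mathbf X=\sum_{k=1}^{\ell}k^{-\alpha/2}u_kv_k^T+\sigma\mathbf R\in\mathbb R^{T\times N},\qquad
\mathbf W=\frac{\mathbf X^T\mathbf X}{T\gamma^2},\qquad \gamma^2=\sum_{k=1}^\ell k^{-\alpha}+\sigma^2 .
$$
All entries of the $u_k$, the $v_k$ and $\mathbf R$ are independent, with mean zero and variance one. Each of these three families has one fixed law. The first two laws have finite excess kurtoses $\kappa_U,\kappa_V$, and the third has all moments. The model of [1] is the Gaussian case.

We fix $\alpha>0$ and let $N\to\infty$ with $q=N/T$ bounded away from $0$ and $\infty$. Both $\ell$ and $\sigma\ge0$ may depend on $N$. The eigenvalues of $\mathbf W$ are $\hat\lambda_1\ge\hat\lambda_2\ge\dots$, with unit eigenvectors $\psi_1,\psi_2,\dots$

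For a rank $m\le\ell$, the channel strength, the noise ratio and the distance from the noise threshold are
$$
c_m=\frac{Nm^{-\alpha}}{\gamma^2},\qquad h_m=\frac{\sigma^2m^\alpha}{N},\qquad d_m=1-qh_m^2 .
$$
With $r_k=(m/k)^{\alpha/2}$ and $f_k=r_k^2/(1-r_k^2)$, put
$$
\beta_m=h_m+\frac1N\sum_{k\ne m}f_k,\qquad \lambda_m=c_m(1+\beta_m)(1+q\beta_m).\tag{1}
$$
This is the root of the outlier condition of [1] in closed form (Appendix D). We also need
$$
\theta_m^2=\frac{1+q+2qh_m}{Nd_m},\quad p_m=\frac{1+qh_m}{Nd_m},\quad
\tau_m=\frac{m^2\theta_m^2}{\alpha^2},\quad \rho_m=2+\frac{\kappa_V/N+\kappa_U/T}{\theta_m^2}.\tag{2}
$$
The parameter $\tau_m$ compares the size of the fluctuations with the spacing of the channels.

A sequence of ranks $m=m(N)$ is *admissible* if, for some $\varepsilon>0$,
$$
d_m\ge N^{-1/3+\varepsilon},\qquad \tau_m=O(1),\qquad \sum_{m<k\le\ell}(m/k)^\alpha=o(Nd_m).\tag{3}
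$$
Then $\theta_m\to0$ and $m=O(\sqrt{Nd_m})$. The last condition follows from the first two if $\alpha>1$, or if $\sigma$ is fixed and $\ell=O(N)$.

We write $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms, and $n_-$ for the number of negative eigenvalues. The vectors $\xi_k=(v_k,u_k)\in\mathbb R^{N+T}$ have bounded fourth moments. Hence, for deterministic $\mathbf A$ and $k\ne l$,
$$
\operatorname{Var}(\xi_k^T\mathbf A\xi_k)+\mathbb E(\xi_k^T\mathbf A\xi_l)^2\le C\|\mathbf A\|_2^2,\qquad \mathbb E|\mathbf A\xi_k|^4\le C\|\mathbf A\|_2^4.\tag{4}
$$

## III. The top of the spectrum: outliers and crossover

### A. The fluctuation law

Given $\tau>0$ and $\rho\ge0$, let $(H_{kl})_{k,l\in\mathbb Z}$ be a symmetric array of otherwise independent centred Gaussians. Their variance is $\tau$ off the diagonal and $\rho\tau$ on it. The *lattice section* of half-width $K$ is
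$$
\mathbf L_K=\mathbf D+\mathbf H=(k\delta_{kl}+H_{kl})_{|k|,|l|\le K}.
$$
Its eigenvalues are $\chi^K_{-K}\le\dots\le\chi^K_K$, with unit eigenvectors $\phi^K_j$.

**Theorem.**

**(a) Outliers.** *Take finitely many distinct admissible ranks $m$, each with $\tau_m\to0$ and $\rho_m$ convergent. The variables*
$$
\frac{\hat\lambda_m-\lambda_m}{c_md_m\theta_m}
$$
*converge jointly to independent centred Gaussians with variances $\lim\rho_m$. Moreover $p_m(v_m^T\psi_m)^2\to1$ in probability.*

**(b) Crossover.** *Let $m$ be admissible, with $\ell-m\to\infty$, $\tau_m\to\tau>0$ and $\rho_m\to\rho$. Then $\chi_j=\lim_K\chi_j^K$ exists in probability for each $j\in\mathbb Z$. In finite-dimensional distributions,*
$$
\Big(\frac{m\,(\lambda_m-\hat\lambda_{m+j})}{\alpha c_md_m}\Big)_{j\in\mathbb Z}\ \Longrightarrow\ (\chi_j)_{j\in\mathbb Z}.\tag{5}
$$
*If $\rho>0$, the vectors $(\phi^K_j(k)^2)_k$ converge in probability in $\ell^1(\mathbb Z)$ to a probability vector $\omega_j$. Jointly with (5),*
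$$
\big(p_m(v_{m+k}^T\psi_{m+j})^2\big)_{j,k}\ \Longrightarrow\ (\omega_j(k))_{j,k}.\tag{6}
$$

**(c) Sharpness.** *In (b) with $\rho>0$, every $\chi_j$ has positive variance, the $\chi_j$ are not independent Gaussians, and $\mathbb P(\omega_0(0)\le\frac12)>0$. Both conclusions of (a) therefore fail at every $\tau>0$.*

Gaussian factors have $\rho=2$. The value $\rho=0$ occurs only if both factors are random signs and $h_m\to0$.

### B. Regimes of the exponent

Let $\sigma$ be fixed and $\ell\asymp N$. For $\sigma>0$ the noise threshold $d_m=0$ lies at rank $m_*=(N/(\sqrt q\,\sigma^2))^{1/\alpha}$. Substituting into (2) and (3) gives the following cases.

- If $\sigma=0$ or $\alpha<2$, the crossover is at $m\asymp\sqrt N$, where $\tau_m\sim m^2(N^{-1}+T^{-1})/\alpha^2$.
- If $\sigma>0$ and $\alpha=2$, it is again at $m\asymp\sqrt N$, and the noise contributes to $\tau_m$.
- If $\sigma>0$ and $2<\alpha<3$, it is at $m_*-m\asymp N^{3/\alpha-1}$. There $d_m\asymp N^{2/\alpha-1}$, so these ranks are admissible.
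- If $\sigma>0$ and $\alpha>3$, part (a) applies to every $m\le m_*-1$.

### C. Comparison with the predicted law

In [1] a channel is called *tracked* if its root lies in a gap of the deterministic spectrum of the other channels.

**Proposition 1.** *Let $m$ be admissible, with $\ell\ge2m$ and $\tau_m\to\tau\ge0$. For large $N$, channel $m$ is tracked if $\tau<3/\pi^2$ and is not tracked if $\tau>3/\pi^2$. The variance predicted in [1] equals*
$$
2(c_md_m\theta_m)^2\big(1-\pi^2\tau/3+o(1)\big).
$$

The proof is in Appendix D. At $\tau=0$, part (a) thus confirms the prediction. At $\tau=3/\pi^2$ the predicted variance vanishes on the scale of the spacing, while the true limit is non-degenerate by (c). This agrees with the excess variance observed in [1] at the last tracked ranks.

For the noiseless simulations of [1], with $N=400$ and $T=800$, the equation $\tau_m=3/\pi^2$ gives $m=9.0\,\alpha$:

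| $\alpha$ | 0.3 | 0.6 | 0.75 | 1 | 1.5 | 2 |
|---|---|---|---|---|---|---|
| $9.0\,\alpha$ | 2.7 | 5.4 | 6.8 | 9.0 | 13.5 | 18.0 |
| tracked channels in [1] | 1 | 5 | 6 | 8 | 13 | 17 |

## IV. Exact block representation

Fix an admissible $m$ and drop the subscript from $c,h,d,\theta,p$. Let $\mathcal I=\{m-K,\dots,m+K\}$, with $K=0$ in case (a) and $K$ fixed and large in case (b). Put
$$
\beta=h+\frac1N\sum_{k\notin\mathcal I}f_k,\qquad a_k=\frac{r_k}{|1-r_k|}\ge|f_k| .
$$
The channel coefficients satisfy
$$
\begin{aligned}
f_k&=\frac{m}{\alpha(k-m)}+O(1),\quad a_k\le\frac{Cm}{|k-m|} &&(k\le 2m,\ k\neq m),\\
|f_k|+a_k^2&\le C(m/k)^\alpha &&(k>2m).
\end{aligned}\tag{7}
$$
Therefore $\beta=h+o(1)$. Also $\beta-\beta_m=O(1/N)$ at fixed $K$, because the odd terms cancel over the window. Finally,
$$
\theta^2\sum_{k\notin\mathcal I}a_k^2\le\frac{C\tau_m}{K+1}+o(1).\tag{8}
$$

For real $x$ define, on $\mathbb R^N\oplus\mathbb R^T$,
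$$
\mathbf B(x)=\begin{pmatrix}N(1+\beta)+\theta x/p&-m^{\alpha/2}\mathbf X^T\\-m^{\alpha/2}\mathbf X&T(1+q\beta)\end{pmatrix}.
$$
Eliminating the lower block leaves a positive multiple of $\lambda(x)-\mathbf W$, where
$$
\lambda(x)=c(1+q\beta)\Big(1+\beta+\frac{\theta x}{Np}\Big)=\lambda_m+cd\theta\,(x+o(1))\tag{9}
$$
uniformly for bounded $x$. Thus $n_-(\mathbf B(x))=\#\{i:\hat\lambda_i>\lambda(x)\}$.

Let $\mathbf P_1,\mathbf P_2$ project onto the two blocks. Let $\Xi_k$ be the matrix with columns $(v_k,0)$ and $(0,u_k)$, and let $\mathbf J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Then
$$
\mathbf B(x)=\tilde{\mathbf B}+\frac{\theta x}{p}\mathbf P_1-\sum_{k\in\mathcal I}r_k\Xi_k\mathbf J\Xi_k^T,\qquad
\tilde{\mathbf B}=\mathbf B_0+\sum_{k\notin\mathcal I}\big(f_k\mathbf I-r_k\Xi_k\mathbf J\Xi_k^T\big),\tag{10}
$$
where the noise block is
$$
\mathbf B_0=\begin{pmatrix}N(1+h)&-\sqrt{Nh}\,\mathbf R^T\\-\sqrt{Nh}\,\mathbf R&T(1+qh)\end{pmatrix}.
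$$

**Lemma 2.** *With probability tending to one, $\mathbf B_0$ is positive definite and $\mathbf G_0=\mathbf B_0^{-1}$ satisfies*
$$
\|\mathbf G_0\|=o(\theta),\quad \operatorname{tr}\mathbf P_a\mathbf G_0=1+o(\theta),\quad
\|\mathbf G_0\|_2^2\sim\theta^2,\quad\|\mathbf P_1\mathbf G_0\|_2^2\sim p .
$$
*Its diagonal entries are uniformly $(1+o(1))/N$ in the first block and $(1+o(1))/T$ in the second.*

The proof is in Appendix A. From now on we condition on such a noise matrix.

## V. Adding the channels one at a time

In (10) each channel outside the window is paired with a scalar shift $f_k$. The shift cancels the mean effect of the channel on the inverse, which then evolves almost as a martingale. This is a discrete form of the method of characteristics [13], and resembles the moving barrier of [14].

We use the Hilbert norm $[\![\mathbf A]\!]^2=\|\mathbf A\|_2^2+\sum_a(\operatorname{tr}\mathbf P_a\mathbf A)^2$, which is at most $3\|\mathbf A\|_1^2$.

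**Lemma 3.** *Suppose $\theta^2\sum_{k\notin\mathcal I}a_k^2\le\delta^2$, with $\delta$ sufficiently small. With probability at least $1-C\delta$, the inverse $\tilde{\mathbf G}=\tilde{\mathbf B}^{-1}$ exists and*
$$
n_-(\tilde{\mathbf B})=m-K-1,\qquad [\![\tilde{\mathbf G}-\mathbf G_0]\!]\le\sqrt\delta\,\theta .
$$
*The constant $C$ does not depend on $K$.*

*Proof.* Add the terms of the sum in any fixed order. Suppose the current inverse $\mathbf G$ satisfies $[\![\mathbf G-\mathbf G_0]\!]\le\sqrt\delta\,\theta$. Condition on the past and omit the index of the next channel. Note that $a\theta\le\delta$.

First add $f\mathbf I$. Since $\|f\mathbf G\|\le C\delta$, the inertia does not change. The new inverse $\mathbf G'=\mathbf G-f\mathbf G\mathbf G'$ satisfies
$$
\|\mathbf G'-\mathbf G\|_1\le Ca\theta^2,\qquad \|\mathbf G'-\mathbf G+f\mathbf G'^2\|_1\le Ca^2\theta^3 .\tag{11}
$$
In particular $\|\mathbf G'\|_2+\sum_b|\operatorname{tr}\mathbf P_b\mathbf G'-1|\le C\theta$.

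Next add the channel. Put
$$
\mathbf M=(\mathbf J/r-\mathbf I)^{-1}=\frac{r\mathbf J+r^2\mathbf I}{1-r^2},\qquad \mathbf\Delta=\Xi^T\mathbf G'\Xi-\mathbf I .
$$
Then $\|\mathbf M\|=a$ and $\mathbb E\,\Xi\mathbf M\Xi^T=f\mathbf I$. By (4), $\mathbb E\|\mathbf\Delta\|^2\le C\theta^2$. The event $\Omega=\{a\|\mathbf\Delta\|\le\frac12\}$ therefore fails with probability at most $Ca^2\theta^2$.

Computing the inertia of $\left(\begin{smallmatrix}\mathbf G'^{-1}&\Xi\\ \Xi^T&\mathbf J/r\end{smallmatrix}\right)$ from its two Schur complements gives
$$
n_-(\mathbf G'^{-1}-r\Xi\mathbf J\Xi^T)=n_-(\mathbf G'^{-1})+n_-(\mathbf M^{-1}-\mathbf\Delta)-1 .\tag{12}
$$
On $\Omega$ the matrix $\mathbf M^{-1}-\mathbf\Delta$ has the inertia of $\mathbf M^{-1}$, whose eigenvalues are $\pm1/r-1$. So the count increases by one if $r>1$, that is if $k<m$, and is unchanged otherwise.

On $\Omega$ the new inverse is $\mathbf G'+\mathbf G'\Xi(\mathbf M^{-1}-\mathbf\Delta)^{-1}\Xi^T\mathbf G'$, and $\|(\mathbf M^{-1}-\mathbf\Delta)^{-1}-\mathbf M\|\le2a^2\|\mathbf\Delta\|$. Together with (11), the full increment of $\mathbf G$ is
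$$
\mathbf G'(\Xi\mathbf M\Xi^T-f\mathbf I)\mathbf G'+\mathcal E,\qquad
\|\mathcal E\|_1\le2a^2\|\mathbf\Delta\|\,\|\mathbf G'\Xi\|_2^2+Ca^2\theta^3 .
$$
The first term is defined on all outcomes and has conditional mean zero. By (4), its squared trace norm has mean at most $Ca^2\theta^4$. By (4) and Cauchy–Schwarz, $\mathbb E\|\mathcal E\|_1\mathbf 1_\Omega\le Ca^2\theta^3$.

Stop when some $\Omega$ fails or $[\![\mathbf G-\mathbf G_0]\!]$ exceeds $\sqrt\delta\,\theta$. Up to that time:

- some $\Omega$ fails with probability at most $C\delta^2$;
- the martingale has mean squared norm at most $C\delta^2\theta^2$;
- the remainders have total expected norm at most $C\delta^2\theta$.

Doob's and Markov's inequalities bound the probability of stopping by $C\delta$. If there is no stop, the $m-K-1$ channels that precede the window each contribute one negative eigenvalue. ∎

## VI. Reduction to a window of channels

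For channels $k,l$ define
$$
\Gamma_{kl}=\theta^{-1}\big(\xi_k^T\mathbf G_0\xi_l-\delta_{kl}\operatorname{tr}\mathbf G_0\big).
$$
This quantity does not depend on $K$. Distinct entries on and above the diagonal are uncorrelated. By Lemma 2 their variances are $1+o(1)$ off the diagonal and $\rho_m+o(1)$ on it. Since $\|\mathbf G_0\|=o(\theta)$, any fixed number of them are asymptotically jointly Gaussian (Appendix B).

The next step extends the one-channel characteristic equation of [1, 5] to the whole window. The symbols $o_P$ and $O_P$ refer to $N\to\infty$ at fixed $K,\delta,x_0$, uniformly in $|x|\le x_0$.

**Lemma 4.** *Let $\delta$ be as in Lemma 3, and let $x_0\ge1$ with $x_0^2\sqrt\delta$ sufficiently small. Outside an event of probability $C\delta+o(1)$, the following hold for all $|x|\le x_0$.*

*(i) One has $\#\{i:\hat\lambda_i>\lambda(x)\}=m-K-1+n_-(\mathbf Q(x))$, where*
$$
\mathbf Q(x)=\operatorname{diag}\Big(\frac{k-m}{\sqrt{\tau_m}}\Big)_{k\in\mathcal I}+x-\mathbf\Gamma+\mathbf E(x).
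$$

*(ii) If $\lambda(x)$ is an eigenvalue of $\mathbf W$ with unit eigenvector $\psi$, there is a vector $\zeta$ with*
$$
\mathbf Q(x)\zeta=0,\qquad (v_k^T\psi)_{k\in\mathcal I}=\zeta+o_P(|\zeta|),\qquad p\,\big(|\zeta|^2+\zeta^T\mathbf E'(x)\zeta\big)=1 .
$$

*The matrices $\mathbf E,\mathbf E'$ are symmetric. Their entries are bounded by $e_{kl}+o_P(1)$, where $e_{kl}$ does not depend on $x$ and $\mathbb Ee_{kl}^2\le Cx_0^4\delta$.*

*Proof.* Condition on the channels outside $\mathcal I$, on the event of Lemma 3. Then $\|\tilde{\mathbf G}\|\le2\sqrt\delta\,\theta$. With $t=\theta x/p$ and $p\asymp\theta^2$ we get $|t|\,\|\tilde{\mathbf G}\|\le Cx_0\sqrt\delta$. Hence $\tilde{\mathbf B}+t\mathbf P_1$ has the inertia of $\tilde{\mathbf B}$, and its inverse is
$$
\tilde{\mathbf G}(x)=\sum_{n\ge0}(-t)^n\mathbf A_n,\qquad \mathbf A_n=\tilde{\mathbf G}(\mathbf P_1\tilde{\mathbf G})^n .
$$
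We have $\operatorname{tr}\mathbf A_1=p+O(\sqrt\delta\,\theta^2)$ and $\|\mathbf A_1\|_2\le C\sqrt\delta\,\theta^2$. For $n\ge1$ we have $\|\mathbf A_n\|_1\le C\theta^2(2\sqrt\delta\,\theta)^{n-1}$. By (4), the following hold with errors measured in $L^2$:
$$
\begin{aligned}
\xi_k^T\mathbf A_0\xi_l&=2\delta_{kl}+\theta\,\Gamma_{kl}+O(\sqrt\delta\,\theta),\\
\xi_k^T\mathbf A_1\xi_l&=p\,\delta_{kl}+O(\sqrt\delta\,\theta^2),\\
\xi_k^T\mathbf A_n\xi_l&=O\big(\theta^2(2\sqrt\delta\,\theta)^{n-1}\big)\qquad(n\ge2).
\end{aligned}
$$
Sum the absolute errors at $|x|=x_0$, both for the series and for its derivative in $t$. This gives variables $e_{kl}$ as in the statement, with
$$
\begin{aligned}
\big|\xi_k^T\tilde{\mathbf G}(x)\xi_l-(2-\theta x)\delta_{kl}-\theta\,\Gamma_{kl}\big|&\le\theta e_{kl},\\
\big|\xi_k^T\tilde{\mathbf G}(x)\mathbf P_1\tilde{\mathbf G}(x)\xi_l-p\,\delta_{kl}\big|&\le p\,e_{kl}.
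\end{aligned}\tag{13}
$$
Let $\Xi$ collect the $\Xi_k$ with $k\in\mathcal I$. The same series gives
$$
\Xi^T\tilde{\mathbf G}(x)\Xi=\mathbf I+O_P(\theta),\qquad \Xi^T\tilde{\mathbf G}(x)\mathbf P_1\tilde{\mathbf G}(x)\Xi=O_P(p).\tag{14}
$$

Put $\mathbf S=\bigoplus_{k\in\mathcal I}\mathbf J/r_k-\Xi^T\tilde{\mathbf G}(x)\Xi$. As in (12),
$$
n_-(\mathbf B(x))=m-K-1+n_-(\mathbf S)-|\mathcal I| .
$$
In each channel use the basis $(1,1),(1,-1)$, labelled $+$ and $-$. Then
$$
\mathbf S_{--}=-4\mathbf I+O_P(\theta),\quad \mathbf S_{+-}=O_P(\theta),\quad (\mathbf S_{++})_{kl}=\frac{2\delta_{kl}}{r_k}-\xi_k^T\tilde{\mathbf G}(x)\xi_l .
$$
The block $\mathbf S_{--}$ supplies $|\mathcal I|$ negative eigenvalues. Define $\theta\mathbf Q$ as its Schur complement, which equals $\mathbf S_{++}+O_P(\theta^2)$. Since $2/r_k-2=\theta(k-m)/\sqrt{\tau_m}+o(\theta)$, the first line of (13) proves (i).

For (ii), extend $\psi$ to a null vector $\Psi=(\psi,\psi')$ of $\mathbf B(x)$. Put
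$$
b_k=r_k\mathbf J\Xi_k^T\Psi=r_k(u_k^T\psi',\,v_k^T\psi).
$$
By (10), $\Psi=\tilde{\mathbf G}(x)\Xi b$, and hence $\mathbf Sb=0$. Let $\zeta$ be the $+$ component of $b$. Then $\mathbf Q\zeta=0$, and the $-$ component is $O_P(\theta)|\zeta|$. This gives the formula for $v_k^T\psi$. The normalisation follows from $1=|\mathbf P_1\Psi|^2$, the second line of (13), and (14). ∎

## VII. Proof of the theorem

### A. Outliers

Take $K=0$. By (8), any fixed small $\delta$ is allowed for large $N$. Lemma 4(i) says that $\hat\lambda_m>\lambda(x)$ exactly when $x<\Gamma_{mm}-\mathbf E(x)$.

The variable $\Gamma_{mm}$ is tight. Let $N\to\infty$, then $\delta\to0$, then $x_0\to\infty$. By (9),
$$
\frac{\hat\lambda_m-\lambda_m}{cd\theta}=\Gamma_{mm}+o_P(1).
$$
Given $\mathbf R$, the variables $\Gamma_{mm}$ of distinct ranks are independent, because each involves only its own $\xi_m$. Their Gaussian limits do not depend on $\mathbf R$. This proves the joint law. The overlap statement is Lemma 4(ii) in dimension one.

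### B. Crossover

The remainder $\mathbf E$ has small entries, but we do not control its operator norm as $K$ grows. We use a weighted norm instead. Put
$$
K_0=(\log K)^2,\qquad \mathbf w=(K_0+|\mathbf D|)^{-1/2},\qquad\text{so that}\quad \|\mathbf w\|_2^2\le C\log K .
$$

**Lemma 5.** *Fix $j$. There is an open set $\mathcal G_K$ of symmetric matrices with $\mathbb P(\mathbf H\in\mathcal G_K)\to1$ and the following property. Let $K$ be large, $\mathbf H\in\mathcal G_K$, and $\mathbf F$ symmetric with $\|\mathbf w\mathbf F\mathbf w\|\le K^{-1/5}$. Denote by $\chi,\phi$ the $j$-th eigenvalue and unit eigenvector of $\mathbf L_K+\mathbf F$. Then*
$$
|\chi|\le K_0/2,\qquad |\chi-\chi_j^K|\le K^{-1/6},\qquad |\mathbf w^{-1}\phi|^2\le16K_0 .
$$
*If $\rho>0$, then $\chi$ is at distance at least $K_0^{-4}/2$ from the other eigenvalues, and $|\phi-\phi_j^K|\le K^{-1/6}$ for a suitable sign.*

The proof is in Appendix C.

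Apply Lemma 4 with $\delta=CK^{-1/2}$, as (8) permits, and with $x_0=2K_0/\sqrt\tau$. Relabel the window by $\{-K,\dots,K\}$. Set
$$
y=-\sqrt{\tau_m}\,x,\qquad \mathbf H^N=-\sqrt{\tau_m}\,\mathbf\Gamma,\qquad \mathbf F(y)=\sqrt{\tau_m}\,\mathbf E(x).
$$
Then $\sqrt{\tau_m}\,\mathbf Q=\mathbf D+\mathbf H^N+\mathbf F(y)-y$. At fixed $K$, the matrix $\mathbf H^N$ converges in law to $\mathbf H$. Moreover
$$
\mathbb E\|\mathbf w(e_{kl})\mathbf w\|_2^2\le CK_0^4K^{-1/2}(\log K)^2 .
$$
So, with probability tending to one as $N\to\infty$ and then $K\to\infty$, we have $\mathbf H^N\in\mathcal G_K$. On the same event $\mathbf F(y)$ and $\mathbf E'$ have weighted norm at most $K^{-1/5}$ for all $|y|\le K_0$.

Define $y_j$ as the value of $y$ at which $\lambda(x)=\hat\lambda_{m+j}$. By Lemma 4(i), $y_j<y$ exactly when the $j$-th eigenvalue of $\mathbf D+\mathbf H^N+\mathbf F(y)$ is below $y$. Lemma 5 therefore gives
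$$
|y_j-\chi_j^K(\mathbf H^N)|\le K^{-1/6}.
$$
By (9), the $j$-th coordinate $Y_j$ on the left of (5) equals $y_j+o(1)$. Hence $Y_j-\chi_j^K(\mathbf H^N)\to0$ in probability in the double limit.

The variable $Y_j$ does not depend on $K$. Apply the last statement with two large half-widths $K,K'$ and let $N\to\infty$. This shows that $\chi_j^K(\mathbf H)$ is Cauchy in probability, so $\chi_j$ exists. The same approximation, applied to finitely many $j$, proves (5).

Now let $\rho>0$ and take $y=y_j$. The vector $\zeta$ of Lemma 4(ii) is an eigenvector of $\mathbf D+\mathbf H^N+\mathbf F(y_j)$ with eigenvalue $y_j$. By the gap in Lemma 5 it is the $j$-th one. Consequently $\zeta/|\zeta|$ is within $K^{-1/6}$ of $\pm\phi_j^K(\mathbf H^N)$, and
$$
|\zeta^T\mathbf E'\zeta|\le16K_0K^{-1/5}|\zeta|^2 .
$$
It follows that, in the double limit,
$$
\sum_{|k|\le K}\big|p\,(v_{m+k}^T\psi_{m+j})^2-\phi_j^K(\mathbf H^N)(k)^2\big|\to0\quad\text{in probability}.
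$$
Compare two half-widths $K<K'$ again. The squared eigenvectors are close in $\ell^1$ on $[-K,K]$. Both are probability vectors, so they are close on all of $\mathbb Z$. This proves the existence of $\omega_j$ and the joint convergence (6). Here we used that eigenvectors are continuous, up to sign, at matrices with simple spectrum, a set of full measure.

### C. Sharpness

Each $\chi_j^K$ is 1-Lipschitz in the Hilbert–Schmidt norm. The Gaussian Poincaré inequality bounds its variance uniformly in $K$. Since it converges in probability, it is bounded in $L^2$.

Gaussian integration by parts gives $\mathbb E[\chi_j^KH_{kk}]=\rho\tau\,\mathbb E\phi_j^K(k)^2$. In the limit,
$$
\mathbb E[\chi_jH_{kk}]=\rho\tau\,\mathbb E\,\omega_j(k).
$$
The right-hand side is positive for some $k$, so $\chi_j$ is not constant. Also $\chi_0\le\chi_1$ almost surely, which is impossible for independent non-degenerate Gaussians.

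Finally, add $1$ to $H_{00}$ and subtract $1$ from $H_{11}$. The new law is equivalent to the old one. The resulting lattice model is the original one with sites $0$ and $1$ exchanged. If $\omega_0(0)>\frac12$ held almost surely, then so would $\omega_0(1)>\frac12$. This contradicts $\sum_k\omega_0(k)=1$. ∎

## VIII. Discussion

The theorem describes the outliers and the whole range of finite $\tau$. That range extends past $\tau=3/\pi^2$, where the isolated roots of [1] cease to exist. In the crossover each principal component is a random mixture of neighbouring latent features, with weights $\omega_j$.

Two regions are not covered. The first is $\tau_m\to\infty$, which lies inside the continuous spectrum. The second is $d_m\le N^{-1/3+o(1)}$. For fixed positive noise, the crossover falls into this critical window at the single exponent $\alpha=3$. We also have no closed formula for the distribution of $\chi_j$.

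## Appendix A: The noise block

The case $h=0$ is immediate. Otherwise put $\mathbf C=\mathbf R^T\mathbf R/T$ and $z_+=(1+\sqrt q)^2$. Let $g$ be the Marčenko–Pastur transform, $z=1/g+1/(1-qg)$, and set $F(z)=\operatorname{tr}(z-\mathbf C)^{-1}-Ng(z)$.

We use [15, Theorems 2.4, 2.5 and 2.10]. For each small $\varepsilon'>0$, the following hold with probability tending to one.

1. $\|\mathbf C\|\le z_++N^{-2/3+\varepsilon'}$.
2. $|F(z)|\le N^{\varepsilon'}/|\operatorname{Im}z|$ whenever $\varepsilon'\le|z|\le1/\varepsilon'$ and $|\operatorname{Im}z|\ge N^{-1+\varepsilon'}$.
3. For $z_++N^{-2/3+\varepsilon'}\le z\le1/\varepsilon'$, the diagonal entries of $(z-\mathbf C)^{-1}$ are uniformly $g(z)+o(1)$.

The corresponding statements hold for $\mathbf R^T$. We take $\varepsilon'$ much smaller than $\varepsilon$.

Write $b_1=N(1+h)$ and $b_2=T(1+qh)$ for the scalar blocks of $\mathbf B_0$, and let $z_0=b_1b_2/(NTh)$. Then
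$$
z_0-z_+=\frac{(1-\sqrt q\,h)^2}{h}\asymp\frac{d^2}{h},\qquad g(z_0)=\frac h{1+qh}.
$$
The diagonal blocks of $\mathbf G_0$ are
$$
\frac{b_2}{NTh}(z_0-\mathbf C)^{-1},\qquad \frac{b_1}{NTh}(z_0-\mathbf R\mathbf R^T/T)^{-1}.
$$
Statement 1 gives $\mathbf B_0>0$ and $\|\mathbf G_0\|\le C/(Nd^2)=o(\theta)$. Statement 3 gives the diagonal entries when $h$ stays away from zero. If $h\to0$, they follow from $\|\mathbf C\|=O(1)$.

Next we show
$$
|F(z_0)|\le CN^{\varepsilon'}h/d^2,\qquad |F'(z_0)|\le CN^{\varepsilon'}h^2/d^4 .\tag{15}
$$
If $z_0\le4z_+$, apply the Poisson inequality to the subharmonic function $\log|F|$ on the disc of radius $(z_0-z_+)/2$ about $z_0$. Statement 2 controls the boundary, apart from arcs of angle $O(N^{-1/4})$. On those arcs $|F|\le N^2$. So $|F|\le CN^{\varepsilon'}/(z_0-z_+)$ on the concentric disc of half the radius, and Cauchy's estimate gives (15). If $z_0>4z_+$, apply the same argument to $zF(z)$ outside the circle $|z|=2z_+$.

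Regard $t_a=\operatorname{tr}\mathbf P_a\mathbf G_0$ as a function of $b_1,b_2$, with the off-diagonal blocks held fixed. Then $\|\mathbf P_a\mathbf G_0\mathbf P_{a'}\|_2^2=-\partial t_a/\partial b_{a'}$. If $F$ is replaced by zero, the Marčenko–Pastur equation becomes
$$
N/t_1=b_1-Nh\,t_2,\qquad T/t_2=b_2-Nh\,t_1 .
$$
At our parameters the solution is $t_1=t_2=1$, and
$$
-\frac{\partial t}{\partial b}=\frac1{NTd}\begin{pmatrix}T&Nh\\Nh&N\end{pmatrix}.
$$
The entries of this matrix sum to $\theta^2$, and its first row sums to $p$.

By (15), restoring $F$ changes $t_a$ by $O(N^{\varepsilon'-1}d^{-2})$ and its derivatives by $O(N^{\varepsilon'-2}d^{-4})$. These are $o(\theta)$ and $o(\theta^2)$, because $Nd^3\ge N^{3\varepsilon}$. This proves Lemma 2.

## Appendix B: Gaussian limit of the quadratic forms

A linear combination of the $\Gamma_{kl}$ has the form $Z=\xi^T\mathbf A\xi-\operatorname{tr}\mathbf A$. Here $\xi$ stacks finitely many channel vectors, $\|\mathbf A\|_2=O(1)$ and $\|\mathbf A\|\to0$. Asymptotic normality of such forms is classical, and we recall the replacement argument (cf. [16]).

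Truncate the entries at level $L$ and standardise them. By the fourth moment assumption this changes $Z$ in $L^2$ by an amount that tends to zero as $L\to\infty$, uniformly in $N$. We may thus assume bounded entries.

Write $Z=\sum_iA_{ii}(\xi_i^2-1)+\sum_{i\ne j}A_{ij}\xi_i\xi_j$, which is affine in each pair $(\xi_i,\xi_i^2-1)$. Replace these pairs one at a time by Gaussian pairs with the same covariance. For a test function with bounded third derivative, the total error is at most
$$
C\sum_i\Big(\sum_jA_{ij}^2\Big)^{3/2}\le C\|\mathbf A\|\,\|\mathbf A\|_2^2\to0 .
$$
The result has the same variance as $Z$. It is a linear form plus a centred quadratic form in Gaussians, and the latter has operator norm at most $2\|\mathbf A\|$. After diagonalising, its characteristic function at $s$ is $\exp(-\frac12s^2\operatorname{Var}Z+O(\|\mathbf A\|))$.

## Appendix C: Stability of the lattice sections

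For a matrix $\mathbf Z$ of independent standard Gaussians, Chevet's inequality [17] gives $\mathbb E\|\mathbf w\mathbf Z\mathbf w\|\le C\|\mathbf w\|\,\|\mathbf w\|_2$. The matrix $\mathbf H$ is a multiple of $\mathbf Z+\mathbf Z^T$ plus a Gaussian diagonal matrix. Hence
$$
\mathbb E\|\mathbf w\mathbf H\mathbf w\|\le C(\log K)^{-1/2}.
$$
The first condition defining $\mathcal G_K$ is $\|\mathbf w\mathbf H\mathbf w\|<1/5$.

**Eigenvalues.** Let $\mathbf L=\mathbf D+\mathbf Y$ with $\mathbf Y=\mathbf H+s\mathbf F$ and $0\le s\le1$. Then $\|\mathbf w\mathbf Y\mathbf w\|\le1/4$, that is, $\pm\mathbf Y\le\frac14(K_0+|\mathbf D|)$. By the min–max principle, the eigenvalues with labels $j-1,j,j+1$ lie in $[-K_0/2,K_0/2]$.

For $|y|\le K_0$ and any vector $\varphi$, substitute $\mathbf D=(\mathbf L-y)+y-\mathbf Y$ into $|\mathbf w^{-1}\varphi|\le K_0|\mathbf w\varphi|+|\mathbf w\mathbf D\varphi|$. This yields
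$$
|\mathbf w^{-1}\varphi|\le2|\mathbf w(\mathbf L-y)\varphi|+4\sqrt{K_0}\,|\varphi| .\tag{16}
$$
Unit eigenvectors with eigenvalue in $[-K_0,K_0]$ therefore satisfy $|\mathbf w^{-1}\phi|^2\le16K_0$. By first-order perturbation theory, the three eigenvalues move at speed at most $16K_0K^{-1/5}\le K^{-1/6}$ as $s$ varies.

**Gaps.** For $\rho>0$, the second condition defining $\mathcal G_K$ is that both gaps adjacent to $\chi_j^K$ exceed $\eta=K_0^{-4}$. We estimate its probability with Minami's bound [18]. If a real symmetric matrix has independent diagonal entries with densities at most $\varrho$, and fixed off-diagonal entries, then every principal $2\times2$ minor of the imaginary part of its resolvent has mean at most $\pi^2\varrho^2$. We apply it conditionally on the off-diagonal entries.

Suppose the first condition holds and two eigenvalues lie in $[y-\eta,y+\eta]\subset[-K_0,K_0]$. By (16), each of the two eigenvectors has mass at most $1/4$ outside $\Lambda=\{|k|\le64K_0\}$. The compression of $\operatorname{Im}(\mathbf L_K-y-i\eta)^{-1}$ to $\Lambda$ then has two eigenvalues at least $1/(4\eta)$. The sum of its principal $2\times2$ minors is thus at least $(4\eta)^{-2}$.

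By Markov's inequality this has probability at most $CK_0^2\eta^2$. A union bound over $O(K_0/\eta)$ values of $y$ gives $CK_0^3\eta\to0$.

**Eigenvectors.** On $\mathcal G_K$ the gaps remain above $\eta/2$ for all $s$. Let $\mathbf N$ be the inverse of $\mathbf L-\chi$ on $\phi^\perp$, extended by zero. By (16), $\|\mathbf w^{-1}\mathbf N\|\le C\sqrt{K_0}/\eta$. Hence
$$
|\partial_s\phi|=|\mathbf N\mathbf F\phi|\le\|\mathbf N\mathbf w^{-1}\|\,\|\mathbf w\mathbf F\mathbf w\|\,|\mathbf w^{-1}\phi|\le CK_0^5K^{-1/5}.
$$
This proves Lemma 5.

## Appendix D: The predicted outlier law

Let $\tilde g(z)$ solve the self-consistent equations of [1] with channel $m$ removed. As there, put $\tilde\varphi=1+q(z\tilde g-1)$. In the variable $c=1/(\tilde g\tilde\varphi)$ those equations read
$$
z\tilde g=1+\beta(c),\qquad z=\Phi(c):=c\,(1+\beta(c))(1+q\beta(c)),
$$
$$
\beta(c)=\frac{\sigma^2}{\gamma^2c}+\frac1N\sum_{k\ne m}\frac{c_k}{c-c_k}.
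$$
The outlier condition is $c=c_m$, which gives (1).

Let $\Theta=N^{-1}\sum_{k\ne m}f_k^2$ and $A=1+q+2q\beta_m$. At $c=c_m$ we have $c\beta'=-\beta_m-\Theta$, so
$$
\Phi'(c_m)=1-q\beta_m^2-A\Theta .
$$
By (3) and (7), $\beta_m=h_m+o(d_m)$ and $\theta_m^2\sum_{k\ne m}f_k^2\to\pi^2\tau/3$. Therefore
$$
\Phi'(c_m)=d_m\big(1-\pi^2\tau/3+o(1)\big).\tag{17}
$$

The map $\Phi$ is a composition of two Marčenko–Pastur maps. The first is the shifted map $c\mapsto c(1+\beta(c))$, with derivative $1-\Theta$ at $c_m$. By the support criterion of Silverstein and Choi [19], the gaps of each resulting law are the images of the points outside the preceding support at which the map has positive derivative.

So channel $m$ is tracked exactly when $\Theta<1$ and $\Phi'(c_m)>0$. For large $N$ the second inequality implies the first. With (17) this proves the first claim of Proposition 1.

The variance predicted in [1] is $\mathsf v/(N[\partial_z(\tilde g\tilde\varphi)]^2)$ at $z=\lambda_m$, where
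$$
\mathsf v=-2\tilde\varphi^2\tilde g'+2q^2\tilde g^2(1-2z\tilde g-z^2\tilde g')-4q\tilde g\tilde\varphi(z\tilde g'+\tilde g)+2q\tilde g^2(2\tilde\varphi-1).
$$
Since $A=\tilde\varphi+qz\tilde g$, this collapses to $\mathsf v=-2A\,\partial_z(\tilde g\tilde\varphi)$. Also $\partial_z(\tilde g\tilde\varphi)=-1/(c_m^2\Phi'(c_m))$. The predicted variance is thus $2Ac_m^2\Phi'(c_m)/N$, and (17) gives the second claim.
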